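# Translation-Invariant Kernels Cannot Learn the Navier–Stokes Operator at an Algebraic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for kernel-based operator learning rest on a source condition, and they are often illustrated on the two-dimensional Navier–Stokes equations with Gaussian forcing. We prove that this solution operator violates the source condition for every translation-invariant operator-valued kernel and every positive exponent. The result holds for any viscosity, final time and bounded initial vorticity. We also find the true rate. After $T$ steps, stochastic gradient descent with a Matérn kernel has prediction error $\exp(-(\log\log T)^{2+o(1)})$, and no translation-invariant kernel improves the exponent $2$. The best $n$-term polynomial chaos approximation obeys the same law. The lower bounds follow from one theorem: a single linear statistic of the flow needs $\exp\exp(c\sqrt{\log(1/\varepsilon)})$ products of a low-frequency and a high-frequency function to be approximated within $\varepsilon$. The cause is hydrodynamic instability under rare, large forcings.

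## 1 Introduction

Let $\mathcal X=\mathcal Y$ be the space of real mean-zero $L^2$ functions on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Fix a viscosity $\nu>0$, a time $t_*>0$ and a bounded $\omega_0\in\mathcal X$. For a time-independent forcing $g\in\mathcal X$, consider

$$\partial_t\omega+u[\omega]\cdot\nabla\omega=\nu\Delta\omega+g,\qquad \omega(0)=\omega_0,\qquad u[\omega]:=(-\partial_2,\partial_1)\Delta^{-1}\omega. \tag{1.1}$$

The target operator is $h^\dagger(g):=\omega(t_*)$. List the real Fourier basis $\sqrt2\cos(p\cdot x)$, $\sqrt2\sin(p\cdot x)$ as $e_1,e_2,\dots$ in order of increasing $|p|$. The input distribution $\rho$ is the law of

$$g=\sum_j\sigma_jZ_je_j,\qquad Z_j\ \text{i.i.d. }N(0,1),\qquad \sigma_j\asymp|p|^{-a}\asymp j^{-a/2},\quad a>1. \tag{1.2}$$

The choice $\nu=0.025$, $t_*=10$ with covariance $(-\Delta+9)^{-4}$, for which $a=4$, is a standard benchmark [13, 6].

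Given i.i.d. pairs $(g_i,y_i)$ with $g_i\sim\rho$, $\mathbb E[y_i\mid g_i]=h^\dagger(g_i)$ and $\mathbb E\|y_i\|^2<\infty$, Yang and Shi [27] study the iteration

$$h_1=0,\qquad h_{i+1}=h_i-\eta_iK(\cdot,g_i)\big(h_i(g_i)-y_i\big) \tag{1.3}$$

in the reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ of an operator-valued kernel. They prove algebraic rates under the source condition

$$h^\dagger\in\operatorname{ran}L_K^r\quad\text{for some }r>0, \tag{1.4}$$

where $L_K$ is the integral operator of $K$ on $L^2(\rho;\mathcal Y)$. They then run (1.3) on the benchmark with a Matérn kernel and fit a decay $T^{-0.79}$. This raises two questions. Does the Navier–Stokes operator satisfy (1.4)? Does the observed power law persist?

Existing theory does not decide them. Holomorphic operators on suitable compact input sets admit algebraic approximation and learning rates [10, 23, 15], and kernel methods for analytic operators are studied in [3]. For Gaussian inputs, algebraic polynomial chaos rates are known for lognormal diffusion and for related maps that are holomorphic on strips [4, 14]. In the other direction, the known curses of dimensionality in operator learning concern the worst member of a Lipschitz or $C^k$ class [18, 16, 1]; see the survey [8]. In finite dimensions, the classical failures of (1.4) involve a target that is rougher than the kernel [25]. Here the target is one specific operator. It is analytic near every bounded forcing, and all its derivatives have finite moments.

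We show that the answer to both questions is no. Our contributions are the following.

- We prove a lower bound for every approximation of $h^\dagger$ that separates low and high input frequencies with few terms (Theorem 2.2). No bound on the size of the terms is needed.
- We deduce that (1.4) fails for all translation-invariant kernels, and that (1.3) cannot beat $\exp(-C(\log\log T)^2)$ even with exact data and a tuned kernel. Every Matérn kernel attains this rate up to $o(1)$ in the exponent $2$ (Theorem 2.4).
- We determine the best $n$-term Hermite rate to the same precision, and obtain the lower bound for tensor trains, Fourier features and two-layer networks (Corollary 3.1).

The mechanism is as follows. With probability $e^{-O(R^2)}$, the forcing contains a shear of amplitude $R$. The resulting laminar flow is unstable, so $h^\dagger$ varies sharply across a layer of width $e^{-cR}$. Pairs of high-frequency forcing modes displace this layer through their Reynolds stress, by an amount that resembles a high-dimensional inner product. A sharp function of such an inner product is far from every function of low rank.

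Several ingredients are classical. The instability of sinusoidal shears goes back to Meshalkin and Sinai [22], and the eigenvalue used here was computed numerically by Li [19]. We use an indefinite energy–enstrophy form as in [21, 20], and control its kernel by a further Casimir as in [26]. Producing a forcing from the interaction of two modes is the device of Agrachev and Sarychev [2]. The last step is a continuous version of Lindsey's lemma [9], related to the depth separation in [12].

Section 2 states the results and Section 3 discusses their consequences and limits. Section 4 derives them from six propositions, which are proved in the Appendix.

## 2 Main Theoretical Results

### 2.1 Notation and Mathematical Preliminaries

Integrals over $\mathbb T^2$ use the normalized measure. We write $\|\cdot\|$, $\|\cdot\|_s$ and $\|\cdot\|_\rho$ for the norms of $L^2(\mathbb T^2)$, $H^s(\mathbb T^2)$ and $L^2(\rho)$. Constants $c,C>0$ may depend on $\nu,t_*,\omega_0,\rho$. Set

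$$\mathbb X_s=C([0,t_*];H^{1-s})\cap L^2(0,t_*;H^{2-s}),\qquad \mathbb Y_s=L^2(0,t_*;H^{-s}).$$

Equation (1.1) has a unique solution in $\mathbb X_1$, depending continuously on $g$ [11]. The enstrophy inequality and the maximum principle give

$$\|\omega(t)\|_{L^q}\le\|\omega_0\|_{L^q}+t\|g\|_{L^q},\qquad q\in\{2,\infty\}. \tag{2.1}$$

Define the symmetric bilinear map $B$ by

$$2B(f,f')=u[f]\cdot\nabla f'+u[f']\cdot\nabla f=\operatorname{curl}\operatorname{div}\big(u[f]\otimes u[f']+u[f']\otimes u[f]\big).$$

It satisfies

$$\|B(f,f')\|_{\mathbb Y_s}\le C\|f\|_{\mathbb X_s}\|f'\|_{\mathbb X_s},\qquad s=1,2, \tag{2.2}$$

$$\|B(f,f')\|_{-s}\le C\|f\|_{L^\infty}\|f'\|_{1-s},\qquad s=1,2,3, \tag{2.3}$$

$$\|B(f,f')\|_{-4}\le C\|f\|_{-1}\|f'\|_{-1}. \tag{2.4}$$

Here (2.2) follows from $H^2\subset L^\infty$ and Ladyzhenskaya's inequality. Estimate (2.3) holds because $u[f]\in W^{1,4}$ is a multiplier on $H^1$, $L^2$ and $H^{-1}$. Estimate (2.4) follows from $L^1\subset H^{-2}$.

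Since $a>1$, the field (1.2) is almost surely continuous, and $\mathbb E\exp(c\|g\|_{L^\infty}^2)<\infty$ by Fernique's theorem. We also use the Cameron–Martin formula and Hermite expansions [7].

A kernel $K:\mathcal X\times\mathcal X\to\mathcal B(\mathcal Y)$ is called *admissible* if it depends only on $g-g'$ and $\mathcal H_K$ consists of continuous functions. We write $\kappa^2=\|K(g,g)\|>0$. The Matérn kernels are the admissible kernels

$$K(g,g')=\Big(\int_0^\infty e^{-t\|g-g'\|^2}\mathsf w(t)\,dt\Big)I,\qquad \mathsf w(t)=c_1t^{-s-1}e^{-c_2/t}, \tag{2.5}$$

where $s,c_2>0$ and $c_1$ is chosen so that $\kappa=1$.

### 2.2 Separation Rank and Approximation

Let $P_N$ be the projection onto the modes with $|p|^2\le2N^2+N$.

**Definition 2.1.** A function $H:\mathcal X\to\mathbb R$ has *separation rank at most $n$ at level $N$* if

$$H(g)=\sum_{i=1}^nU_i(P_Ng)\,V_i(g-P_Ng)$$

for some square-integrable functions $U_i,V_i$.

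**Theorem 2.2.** *There are a smooth $\psi\in\mathcal Y$ with $\|\psi\|=1$ and constants $C,n_0$ with the following property. Put $F(g)=\langle h^\dagger(g),\psi\rangle$. If $n\ge n_0$ and $H$ has separation rank at most $n$ at level $N=\lceil(\log n)^{17}\rceil$, then*

$$\|F-H\|_\rho\ge\exp\big(-C(\log\log n)^2\big).$$

The exponent $2$ cannot be lowered, even for much smaller model classes.

**Theorem 2.3.** *Fix $\epsilon>0$ and a Matérn kernel $K$. For all large $n$ there are a $\mathcal Y$-valued polynomial $P$ with at most $n$ Hermite terms and an $h\in\mathcal H_K$ with $\|h\|_K\le n$ such that*

$$\|h^\dagger-P\|_\rho+\|h^\dagger-h\|_\rho\le\exp\big(-(\log\log n)^{2-\epsilon}\big).$$

### 2.3 Source Conditions and Prediction Errors

**Theorem 2.4.** *There are constants $C,n_0$, independent of the kernel, such that the following hold.*

1. *If $K$ is admissible, $n\ge n_0$ and $\kappa\|h\|_K\le n$, then $\|h-h^\dagger\|_\rho\ge\exp(-C(\log\log n)^2)$. In particular, (1.4) fails for every admissible $K$.*

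2. *For large $T$, with probability $1-O(1/T)$, the iterate (1.3) satisfies*
$$\|h_{T+1}-h^\dagger\|_\rho^2\ge\exp\big(-C(\log\log T)^2\big)$$
*simultaneously for all admissible kernels and all step sizes $\eta_i\in[0,\kappa^{-2}]$.*

3. *For every Matérn kernel and the constant step size $\eta_i=T^{-\vartheta}$ with $0<\vartheta<1$,*
$$\mathbb E\|h_{T+1}-h^\dagger\|_\rho^2=\exp\big(-(\log\log T)^{2+o(1)}\big).$$

In the notation of [27], part 1 says that $h^\dagger$ lies in none of the interpolation spaces $[\mathcal H_K]^\beta$ with $\beta>0$. Parts 2 and 3 include exact data $y_i=h^\dagger(g_i)$.

## 3 Discussion

### 3.1 Encoder–Decoder Models and Ridge Regression

The encoder–decoder kernels $k(\|\mathcal E(g-g')\|)\,\mathcal D\mathcal D^*$ of [6, 27, 24], with continuous $k$ and bounded linear $\mathcal E,\mathcal D$, are admissible. Since Theorem 2.4 is uniform in the kernel, the resolution, bandwidth and encoder may all depend on $T$ and on the data. Part 1 also covers polynomially many passes over the data, and ridge regression with a polynomially small parameter, because these estimators have polynomially bounded norms.

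### 3.2 Polynomial Chaos, Tensors and Shallow Networks

**Corollary 3.1.** *The best $n$-term Hermite approximation of $h^\dagger$ has error $\exp(-(\log\log n)^{2+o(1)})$. The norms of its Hermite coefficients belong to no $\ell^q$ with $q<2$. Moreover, for large $n$, each of the following is at distance at least $\exp(-C(\log\log n)^2)$ from $F$:*

1. *a tensor train in $Z_1,Z_2,\dots$ with ranks at most $n$;*
2. *any linear combination of $n$ features $\cos(\langle a_i,g\rangle+b_i)$;*
3. *a network $\sum_{i\le n}c_i\,\mathfrak a(\langle a_i,g\rangle+b_i)$ with a $1$-Lipschitz activation $\mathfrak a$ and $|c_i|,\|a_i\|\le n$.*

*Proof.* At every level, a Hermite term has separation rank one, a cosine feature has rank at most two, and the tensor train has rank at most $n$. Theorems 2.2 and 2.3 therefore apply. Summability with $q<2$ would give an algebraic $n$-term rate, so it fails.

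For the network, round each Gaussian variable $\langle a_i,P_Ng\rangle$ to one of $n^{10}$ values, with $L^2$ error $O(n^{-4})$. This changes the network by $O(n^{-2})$ and gives separation rank at most $n^{11}$. ∎

### 3.3 Scope

The results are asymptotic and concern the undiscretized equation. The forcings responsible for them are very rare, so there is no conflict with a power law observed over tens of thousands of samples. The theorems show that such a law must eventually end, but they give no usable estimate of when.

A gap of $o(1)$ remains in the exponent $2$. The lower bounds do not cover general non-stationary kernels. Nor do they cover deep networks, which can emulate Navier–Stokes solvers on bounded input sets [17].

## 4 Proof of the Main Theorems

Let $\phi=\cos(x_1+x_2)$. Let $\mathcal S$ be the span of the four real modes with $|p|^2=2$, and let $\Pi_0$ be the orthogonal projection onto $\mathcal S$. Put

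$$M=I+2\Delta^{-1},\qquad Q(f,f')=\langle Mf,f'\rangle,\qquad Q(f)=Q(f,f).$$

Then $\ker M=\mathcal S$, and $2B(d,f)=u[d]\cdot\nabla Mf$ for $d\in\mathcal S$. The Euler operator linearized at $\phi$ is therefore

$$\mathcal J:=-2B(\phi,\cdot)=\tfrac12\sin(x_1+x_2)(\partial_1-\partial_2)M .$$

It vanishes on $\mathcal S$ and is skew-symmetric with respect to $Q$.

**Proposition 4.1 (Hyperbolic splitting).** *There are $\lambda_0>0$ and four-dimensional $\mathcal J$-invariant spaces $E_\pm\subset\mathcal X$, with Euclidean norms $|\cdot|$, such that:*

1. *$|e^{t\mathcal J}f|=e^{\pm\lambda_0t}|f|$ on $E_\pm$. Elements of $E_\pm$ have exponentially decaying Fourier coefficients supported on $|p_1-p_2|=1$.*
2. *There are projections $\Pi_\pm$ onto $E_\pm$ that are bounded on every $H^s$, commute with $\mathcal J$, and annihilate $E_\mp$ and all modes with $|p_1-p_2|\ne1$. Moreover, $Q(f,\theta)=Q(\Pi_-f,\theta)$ for $\theta\in E_+$.*
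3. *With $\Pi_c=I-\Pi_+-\Pi_--\Pi_0$,*
$$Q(f)=Q(\Pi_cf)+2Q(\Pi_+f,\Pi_-f),\qquad Q(\Pi_cf)\ge c\|\Pi_cf\|^2 .$$

Started from rest, the forcing $R\phi$ produces the laminar flow $A(t)\phi$. We write

$$A(t)=R\,\frac{1-e^{-2\nu t}}{2\nu},\qquad \Lambda(t)=\int_0^tA .$$

The function $A$ is increasing, and $cRt\le A(t)\le Rt$ on $[0,t_*]$. The next result shows that adjusting four parameters keeps the solution near this unstable flow. Neither $\omega_0$ nor the rest of the forcing has to be small.

**Proposition 4.2 (Shadowing).** *Fix $b>0$. For all large $R$ and every $\xi\in\mathcal X$ with $\|\xi\|_{L^\infty}\le b$, there is $\bar\theta\in E_+$ with $|\bar\theta|\le C\sqrt R$ such that the solution with forcing $\bar g=R\phi+\bar\theta+\xi$ has the form $\bar\omega=A\phi+d+w$, where $d\in\mathcal S$, $w\perp\mathcal S$ and*

$$\|w(t)\|\le C,\qquad\|d(t)\|\le C\big(1+\sqrt{A(t)}\big),\qquad\Pi_+\bar\omega(t_*)=0 .$$

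All estimates below are uniform in $\xi$. By (2.1), $\|\bar\omega\|_{L^\infty}\le CR$. Define the linearization

$$\mathcal L\chi=\partial_t\chi-\nu\Delta\chi+2B(\bar\omega,\chi).$$

**Proposition 4.3 (Linear estimates).** *Fix $\mu>0$ and put $\varpi=e^{-\mu\Lambda}$. Let $\mathcal L\chi=f+\theta$ and $\chi(0)=0$, with $f\in\mathbb Y_1$ and $\theta\in E_+$. For large $R$ and $s=1,2,3,4$:*

1. *If $\mu>\lambda_0$ and $\theta=0$, then $\|\varpi\chi\|_{\mathbb X_s}\le R^C\|\varpi f\|_{\mathbb Y_s}$.*
2. *If $\mu<\lambda_0$, then $|\theta|+\|\varpi\chi\|_{\mathbb X_s}\le R^C\big(\|\varpi f\|_{\mathbb Y_s}+\varpi(t_*)|\Pi_+\chi(t_*)|\big)$.*

We now tie the amplitude to the level $N$. Put $\gamma=2a+6$ and choose $R$ by

$$e^{\lambda_0\Lambda(t_*)}=N^{\gamma+1/4},\qquad\text{so that }R\asymp\log N .$$

Let $\mathbf G\theta=\Pi_+\chi(t_*)$, where $\mathcal L\chi=\theta\in E_+$ and $\chi(0)=0$. Part 2 with $\mu$ arbitrarily close to $\lambda_0$ gives

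$$|\mathbf G\theta|\ge N^{\gamma+1/4-o(1)}|\theta| . \tag{4.1}$$

So $\mathbf G$ is invertible. Hence each $f$ determines a unique pair $\theta=\mathcal Tf$, $\chi=\mathcal Uf$ with $\mathcal L\chi=f+\theta$, $\chi(0)=0$ and $\Pi_+\chi(t_*)=0$. Part 2 with $\mu$ arbitrarily small gives

$$|\mathcal Tf|+\|\mathcal Uf\|_{\mathbb X_s}\le N^{o(1)}\|f\|_{\mathbb Y_s},\qquad s=1,2,3,4. \tag{4.2}$$

Note that $\mathcal T\theta=-\theta$ for $\theta\in E_+$.

Next we select modes on both sides of the cutoff. Let $D=\lfloor N^{1/16}\rfloor$ and

$$p^j=(N+jD,\;N-jD)\quad(1\le j\le D),\qquad\mathcal Q=\{q\in\mathbb Z^2:|q_1-q_2|=1,\ 1\le q_1+q_2\le D\}.$$

For large $N$, the projection $P_N$ keeps the frequencies $p^j$ and removes the frequencies $p^j+q$ with $q\in\mathcal Q$. All these frequencies are distinct, have size comparable to $N$, and satisfy $|p_1-p_2|>1$.

Let $\alpha$ collect the variables $Z_j$ of (1.2) at the frequencies $p^j$, and let $\beta$ collect those at $p^j+q$. There are $O(N^{1/8})$ of them. Write $f=f_\alpha+f_\beta$ for the corresponding part of $g$, and define

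$$\Theta(f)=\mathcal Tf-\mathcal TB(\mathcal Uf,\mathcal Uf)\in E_+ .$$

**Proposition 4.4 (Thin layer).** *Let $N$ be large, $|(\alpha,\beta)|\le N^{1/8}$, and $\tau\in E_+$ with $|\tau|\le r_N:=N^{-\gamma-3/8}$. Then*

$$\big|\Pi_+h^\dagger\big(\bar g+f+\Theta(f)+\tau\big)-\mathbf G\tau\big|\le N^{-1/5}.$$

**Proposition 4.5 (Oscillation).** *Let $N$ be large and $\zeta\in E_+$ with $|\zeta|\ge\zeta_N:=N^{\gamma+1/16}$. For all square-integrable $U,V$,*

$$\big|\mathbb E\big[e^{i\zeta\cdot\Theta(f)}U(\alpha)V(\beta)\big]\big|\le e^{-D}\,(\mathbb E|U|^2)^{1/2}(\mathbb E|V|^2)^{1/2}.$$

The upper bounds need only the following estimate.

**Proposition 4.6 (Derivatives).** *The operator $h^\dagger$ is analytic near each bounded $g$. For every $\epsilon>0$, the operator norms of its derivatives satisfy*

$$\mathbb E\|(h^\dagger)^{(j)}(g)\|^2\le\exp(C_\epsilon j^{2+\epsilon}),\qquad j\ge1.$$

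### Proof of Theorem 2.2

Identify $E_+$ with $\mathbb R^4$ and fix a unit vector $\ell$. The functional $\ell\cdot\Pi_+$ is an inner product with a smooth function. Up to a constant factor, we may thus take $F=\ell\cdot\Pi_+h^\dagger$. For large $n$, our choice of $N$ gives $n\le e^D$.

Split $g=\xi+f$ into independent parts, with $f$ as above. Set $b=2\mathbb E\|g\|_{L^\infty}$. By the inequalities of Jensen and Markov, $\|\xi\|_{L^\infty}\le b$ with probability at least $1/2$. Fix such a $\xi$ and take $\bar g$ from Proposition 4.2.

*Step 1: a test function.* Let $\mathbf n=\mathbf G^{\mathsf T}\ell/|\mathbf G^{\mathsf T}\ell|$. Let $\varrho\ge0$ be a nonzero smooth radial function supported in the unit ball. Let $k_0$ be a real Schwartz function whose Fourier transform equals $1$ on the unit ball. Put

$$\Psi_1(\tau)=r_N^{-5}(\mathbf n\cdot\tau)\,\varrho(\tau/r_N),\qquad\Psi_2=\Psi_1*\zeta_N^4k_0(\zeta_N\,\cdot),\qquad\Psi=\Psi_1-\Psi_2 .$$

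Then $\widehat\Psi$ vanishes on $|\zeta|\le\zeta_N$. Since $\int\Psi_1=0$,

$$\|\Psi_1\|_{L^1}\le C,\qquad\|\Psi_2\|_{L^1}\le C\zeta_Nr_N=CN^{-5/16},\qquad\|\Psi\|_{L^\infty}+\|\widehat\Psi\|_{L^1}\le Cr_N^{-4}.$$

For a function $H'$ on $\mathcal X$, define

$$\mathcal I[H']=\int_{|\theta|\le1}\mathbb E_f\big[\Psi(\theta-\Theta(f))\,H'(\bar g+\theta+f)\big]\,d\theta .$$

*Step 2: $\mathcal I[F]$ is large.* Suppose $|(\alpha,\beta)|\le N^{1/8}$. Then $|\Theta(f)|\le1/2$ by (4.2) and (2.2). By Proposition 4.4 and (4.1), the $\theta$-integral against $\Psi_1$ equals

$$c\,r_N|\mathbf G^{\mathsf T}\ell|+O(N^{-1/5})\ge N^{-1/8-o(1)} .$$

By (2.1), $|F(\bar g+\theta+f)|\le C(R+\|f\|)$ in all cases. Hence $\Psi_2$ contributes $O(RN^{-5/16})$. The event $|(\alpha,\beta)|>N^{1/8}$ has probability at most $\exp(-cN^{1/4})$ and is negligible. Therefore $\mathcal I[F]\ge N^{-1/7}$.

*Step 3: $\mathcal I[H]$ is small.* Put

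$$\mathsf E(\xi')=\big(\mathbb E_f|(F-H)(\xi'+f)|^2\big)^{1/2}.$$

By Fourier inversion and Proposition 4.5, the kernel $(\alpha,\beta)\mapsto\Psi(\theta-\Theta(f))$ defines an operator of norm at most $Cr_N^{-4}e^{-D}$ between the two Gaussian $L^2$ spaces. The kernel $(\alpha,\beta)\mapsto H(\bar g+\theta+f)$ has rank at most $n$. Its nuclear norm is thus at most $\sqrt n\,(\mathsf E(\bar g+\theta)+CR)$. Writing $\mathcal I[F]=\mathcal I[F-H]+\mathcal I[H]$, we get

$$N^{-1/7}\le Cr_N^{-4}\int_{|\theta|\le1}\mathsf E(\bar g+\theta)\,d\theta+CRr_N^{-4}e^{-D/2}.$$

The last term decays faster than any power of $N$. Since $|\bar\theta|+1\le R$, it follows that

$$\int_{|\theta|\le R}\mathsf E(\xi+R\phi+\theta)\,d\theta\ge N^{-C}. \tag{4.3}$$

This inequality no longer involves $\bar\theta$, so no measurable selection is needed.

*Step 4: removing the shift.* The shift $R\phi+\theta$ has no component on the modes of $f$. By Proposition 4.1(1), its Cameron–Martin norm is at most $CR$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

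$$\mathbb E_\xi\,\mathsf E(\xi+R\phi+\theta)\le e^{CR^2}\|F-H\|_\rho .$$

Averaging (4.3) over $\xi$ yields $\|F-H\|_\rho\ge\exp(-C\log^2N)$. Since $\log N\asymp\log\log n$, the theorem follows. ∎

### Proof of Theorem 2.3

Let $c_{\mathbf j}\in\mathcal Y$ be the Hermite coefficients of $h^\dagger$. Fix a large integer $k$. The Parseval identity for the $j$-th derivatives in the variables $Z_i$ gives, for $j\le k/2$,

$$(k/2)^j\sum_{|\mathbf j|>k}\|c_{\mathbf j}\|^2\le\sum_{i_1,\dots,i_j}\mathbb E\|\partial_{i_1}\cdots\partial_{i_j}h^\dagger\|^2\le\Big(\sum_i\sigma_i^2\Big)^j\exp(C_\epsilon j^{2+\epsilon}).$$

Choose $j=\lfloor c(\log k)^{1/(1+\epsilon)}\rfloor$ with $c$ small. The sum on the left is then at most $\exp(-c'(\log k)^{1+1/(1+\epsilon)})$.

The same identity for first derivatives shows that the terms involving some $Z_i$ with $i>m$ have total squared norm at most $C\sum_{i>m}\sigma_i^2\le Cm^{1-a}$. Take $m=\lceil e^{\log^2k}\rceil$, and let $P$ be the Hermite truncation to degree $k$ in $Z_1,\dots,Z_m$. It has at most $(m+1)^k$ terms, and

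$$\|h^\dagger-P\|_\rho\le\exp\big(-c(\log k)^{1+1/(1+\epsilon)}\big). \tag{4.4}$$

To pass to $\mathcal H_K$, define

$$\Phi(x)=k\int_{1/k}^{2/k}\big[1-(1-e^{-tx})^k\big]\,dt,\qquad h(g)=\Phi(\|g\|^2)P(g).$$

Since $0\le1-\Phi(x)\le\min\{1,(2x/k)^k\}$, Fernique's theorem and (2.1) give

$$\|h^\dagger-h\|_\rho\le\|h^\dagger-P\|_\rho+Ce^{-ck}.$$

By the binomial formula, $\Phi(x)=\int\mathsf v(t)e^{-tx}dt$, where $\mathsf v$ is supported in $[1/k,2]$ and $|\mathsf v|\le k2^k$. Write $P=\sum P_{\mathbf j}g^{\mathbf j}$ in monomials of the Fourier coordinates of $g$. Expanding $e^{2t\langle g,g'\rangle}$ in (2.5) gives a feature map for $K$, and hence

$$\|h\|_K^2\le\int_{1/k}^2\frac{\mathsf v(t)^2}{\mathsf w(t)}\sum_{\mathbf j}\frac{\mathbf j!}{(2t)^{|\mathbf j|}}\|P_{\mathbf j}\|^2\,dt .$$

On this interval $\mathsf w\ge e^{-Ck}$. Also $\sum\|P_{\mathbf j}\|\le(Ckm)^{Ck}$, because $\sigma_i\ge cm^{-a/2}$ for $i\le m$. Thus $\log\|h\|_K\le Ck\log^2k$.

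Take $k=\lfloor\sqrt{\log n}\rfloor$. Since $1+1/(1+\epsilon)>2-\epsilon$, the theorem follows from (4.4). ∎

### Proof of Theorem 2.4

*Part 1.* The function $H=\langle h,\psi\rangle$ belongs to the RKHS of the continuous scalar kernel $k(g-g')=\langle K(g,g')\psi,\psi\rangle$. Its norm there is at most $\|h\|_K$, and $k(0)\le\kappa^2$.

Approximate $H$ first by a finite kernel expansion. Then project the argument and the centers onto finitely many modes. Both steps have arbitrarily small $L^2(\rho)$ error and change the RKHS norm arbitrarily little. By Bochner's theorem, the resulting function is the Fourier transform of a complex measure of total variation at most $2n$.

Sampling $\lceil n^4\rceil$ frequencies from this measure, as in [5], and taking real parts, we obtain a sum of $\lceil n^4\rceil$ cosines within $3/n$ of $H$. This sum has separation rank at most $2\lceil n^4\rceil$. Theorem 2.2 gives the claimed bound.

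If $h^\dagger=L_K^rg^\dagger$, we may assume $r<1/2$. Spectral truncation of $L_K$ at $\lambda$ then gives an approximant with error $O(\lambda^r)$ and RKHS norm $O(\lambda^{r-1/2})$. As $\lambda\to0$, this contradicts the bound just proved.

*Part 2.* The linear part of each update (1.3) is a contraction on $\mathcal H_K$. Hence $\kappa\|h_{T+1}\|_K\le\sum_{i\le T}\|y_i\|$. This sum is at most $T^2$ with probability $1-O(1/T)$, and part 1 applies.

*Part 3.* The lower bound follows from part 2. Put $\eta=T^{-\vartheta}$, $\mathcal R_i=\mathbb E\|h_i-h^\dagger\|_\rho^2$ and $\varsigma^2=\mathbb E\|y_1-h^\dagger(g_1)\|^2$. By Theorem 2.3, $h^\dagger$ lies in the $L^2(\rho)$ closure of $\mathcal H_K$. Under this condition, the error decomposition [27, Proposition 4.2(1)] states that

$$\mathcal R_{i+1}\le\|(I-\eta L_K)^ih^\dagger\|_\rho^2+\sum_{j\le i}\eta^2\big\|L_K(I-\eta L_K)^{2(i-j)}\big\|\,(\varsigma^2+\mathcal R_j).$$

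Since $\eta\|L_K(I-\eta L_K)^{2j}\|\le1/(2j+1)$, the coefficients sum to at most $\eta(1+\log T)$. For large $T$ this is at most $1/2$, so induction gives $\mathcal R_i\le2\|h^\dagger\|_\rho^2+\varsigma^2$. Therefore, for every $h\in\mathcal H_K$,

$$\mathcal R_{T+1}\le2\|h^\dagger-h\|_\rho^2+\frac{\|h\|_K^2}{\eta T}+O(\eta\log T).$$

Apply Theorem 2.3 with $n=(\eta T)^{1/4}$. ∎

# Appendix

We use the following estimate repeatedly. For fixed $c>0$, uniformly in $t\in[0,t_*]$,

$$\int_0^{t_*}e^{-c|\Lambda(t)-\Lambda(t')|}dt'\le CR^{-1/2},\qquad\int_0^{t_*}e^{-c|\Lambda(t)-\Lambda(t')|}\big(1+\sqrt{A(t')}\big)dt'\le CR^{-1/4}. \tag{$*$}$$

The first bound holds because $|\Lambda(t)-\Lambda(t')|\ge c'R(t-t')^2$. The same integral with weight $A(t')$ is at most $2/c$, so the Cauchy–Schwarz inequality gives the second.

## A Proof of Proposition 4.1

Put $\mathsf e_n=e^{i((n+1)x_1+nx_2)}$ and $m_n=1-2/(2n^2+2n+1)$. Then $4\mathcal J\mathsf e_n=m_n(\mathsf e_{n+1}-\mathsf e_{n-1})$. We have $m_{-1-n}=m_n$, $m_0=-1$, and $3/5=m_1\le m_n<1$ for $n\ge1$. The function $\sum(z_n/m_n)\mathsf e_n$ is an eigenfunction with eigenvalue $\lambda/4$ when

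$$\lambda z_n/m_n=z_{n-1}-z_{n+1}\qquad\text{for all }n. \tag{A.1}$$

*The half-line problem.* For $\operatorname{Re}\lambda>0$, consider (A.1) for $n\ge1$ with $z_0=1$. Its matrix is $\operatorname{diag}(\lambda/m_n)$ plus a skew-symmetric matrix. So it has a unique $\ell^2$ solution, continuous in $\lambda$, with $|z_1|\le1/\operatorname{Re}\lambda$. Multiplying by $\bar z_n$ and summing gives

$$\operatorname{Re}\lambda\sum_{n>j}|z_n|^2/m_n=\operatorname{Re}(z_j\bar z_{j+1}),\qquad j\ge0. \tag{A.2}$$

In particular, $\operatorname{Re}z_1\ge0$.

*An unstable eigenvalue.* For $0<\epsilon<1$, the map $\lambda\mapsto z_1(\lambda)+i+\epsilon$ preserves the set $\{\operatorname{Re}\lambda\ge\epsilon,\ |\lambda|\le2+1/\epsilon\}$. By Brouwer's theorem it has a fixed point. There, (A.2) gives $\sum_{n\ge1}|z_n|^2/m_n\le1$. Letting $\epsilon\to0$ along a subsequence, we obtain an $\ell^2$ solution with

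$$z_0=1,\qquad\lambda=z_1+i,\qquad\operatorname{Re}\lambda\ge0,\qquad|\lambda|\le1+\sqrt{3/5}<2 .$$

Suppose $\operatorname{Re}\lambda=0$. Then the limiting transfer matrix of (A.1) has two distinct eigenvalues of modulus one. All transfer matrices are invertible, and their differences from the limit are summable. No nonzero solution can then tend to zero, which is a contradiction. Thus $\operatorname{Re}\lambda>0$.

By (A.2), the tails $S_j=\sum_{n\ge j}|z_n|^2$ satisfy $2\operatorname{Re}\lambda\,S_{j+2}\le S_j-S_{j+2}$, so they decay geometrically. Setting $z_{-1-n}=-i(-1)^nz_n$ for $n\ge0$ solves (A.1) on all of $\mathbb Z$. Indeed, the equations at $n=0$ and $n=-1$ both reduce to $\lambda=z_1+i$.

*The spaces.* The conjugate sequence solves (A.1) with $\bar\lambda$. It is independent of $z$, because $z_{-1}/z_0=-i$. The real and imaginary parts of the two eigenfunctions span a four-dimensional space $E_+$. On it, $\mathcal J$ is diagonalizable over $\mathbb C$, and all eigenvalues have real part $\lambda_0=\operatorname{Re}\lambda/4$. Translation by $(\pi,0)$ reverses the sign of $\mathcal J$, and we let $E_-$ be the translate of $E_+$. This proves part 1.

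*The projections.* Skew-symmetry makes $Q$ invariant under $e^{t\mathcal J}$, so $Q$ vanishes on $E_+$ and on $E_-$. On $\mathcal S^\perp$, the operator $M$ is invertible and has exactly four negative directions, the modes with $|p|=1$. A subspace of $\mathcal S^\perp$ on which $Q\le0$ therefore has dimension at most four.

It follows that the $Q$-pairing of $E_+$ with $E_-$ is nondegenerate, since otherwise $Q$ would vanish on a five-dimensional subspace. Define $\Pi_\pm f\in E_\pm$ by $Q(f-\Pi_\pm f,E_\mp)=0$. Part 2 and the identity in part 3 follow.

Finally, $E_+\oplus E_-$ already contains four negative directions. So $Q\ge0$ on its $Q$-orthogonal complement in $\mathcal S^\perp$, which is $\operatorname{ran}\Pi_c$. The form is nondegenerate there, hence positive. It is coercive because $M-I$ is compact. ∎

## B Proof of Proposition 4.2

Consider the forcing $R\phi+\theta+\xi$ with $\theta\in E_+$. Write

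$$v=\omega-A\phi=d+w,\qquad d=\Pi_0v,\qquad v_\pm=\Pi_\pm v.$$

Then $\partial_tv=A\mathcal Jv+\nu\Delta v-B(v,v)+\theta+\xi$.

Split $d=d_1+d_2$, where $d_1$ depends on $x_1+x_2$ and $d_2$ on $x_1-x_2$. The range of $\mathcal J$ is orthogonal to all functions of $x_1+x_2$, and $B(d,d)=0$. With $\mathcal N=(1+\|d\|+\|w\|)(1+\|w\|)$, we therefore have

$$\dot v_+=A\mathcal Jv_++\theta+O(\mathcal N),\qquad\dot v_-=A\mathcal Jv_-+O(\mathcal N), \tag{B.1}$$

$$\dot d_1=O(\mathcal N),\qquad\dot d_2=O(A\|w\|+\mathcal N). \tag{B.2}$$

**Lemma B.1.** *Fix $C_1,Y>0$. There is $W$ such that the following holds for large $R$ and $|\theta|\le C_1\sqrt R$. On any interval $[0,\bar t]\subset[0,t_*]$ where $|v_+|\le Y$, we have $\|w\|\le W$ and $\|d\|\le C_W(1+\sqrt A)$.*

*Proof.* Put $t_1=R^{-1/2}$. By continuity, it suffices to assume

$$\|w(t)\|^2+\int_0^t\|\nabla w\|^2\le W^2,\qquad\|d(t)\|\le\epsilon\sqrt{A(t)}\ \ \text{for }t\ge t_1, \tag{B.3}$$

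on an initial interval and to improve both bounds strictly. We will choose $W$, then $\epsilon\le1$, then a number $\delta$, and finally $R$.

Since $\Lambda(t_1)\le1$, (B.2) gives $\|d\|\le C_W$ on $[0,t_1]$. So the second bound holds strictly at $t_1$, and $\mathcal N\le C_W(1+\epsilon\sqrt A)$ throughout.

*Step 1: the bound on $w$.* By (B.1) and $(*)$, $|v_-|\le|v_-(0)|+o(1)$. Duhamel's formula also gives

$$\int_0^t|v_-|\le CR^{-1/2}+C\int_0^t\mathcal N\min\{R^{-1/2},A^{-1}\}\le R^{-1/2}\big(C+C_W\epsilon+o(1)\big).$$

We require $C_W\epsilon\le1$.

The nonlinearity of (1.1) conserves energy and enstrophy, and $Q(\omega)=Q(w)$. Since $M\phi=0$, the large forcing drops out of the balance:

$$\tfrac12\tfrac d{dt}Q(w)+\nu\|\nabla w\|^2=2\nu\|w\|^2+Q(w,\xi)+Q(v_-,\theta).$$

The time integral of the last term is bounded independently of $W$ and $R$. By Proposition 4.1(3), $Q(w)\ge c\|w\|^2-C(Y^2+|v_-|^2)$. Gronwall's inequality now gives $\|w\|^2+\int\|\nabla w\|^2\le W_0^2$, with $W_0$ independent of $W$. Take $W=2W_0$.

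*Step 2: a Casimir.* For each $\delta>0$ there is $G\in C^3(\mathbb R)$, with $G''$ and $G'''$ bounded, such that

$$G'(\phi)\perp\mathcal S,\qquad\|G'(\phi)\|_1\le\delta,\qquad G''(\phi)\ge-\delta,\qquad\int G''(\phi)\ge\tfrac12 . \tag{B.4}$$

To construct it, take $G'(x)=n^{-1/2}x^n-c_nx$ on $[-1,1]$, with $n$ odd and $c_n$ fixed by the orthogonality condition. Then $c_n\to0$, and

$$\|\nabla(n^{-1/2}\phi^n)\|^2=\frac{2n}{2n-1}\int\phi^{2n}\to0,\qquad\sqrt n\int\phi^{n-1}\to\sqrt{2/\pi}.$$

So a large $n$ works.

For $t\ge t_1$, put $\Omega=\omega/A=\phi+v/A$ and $\mathcal C=A^2\int[G(\Omega)-G(\phi)]$. In the rest of this proof, $O(\cdot)$ may depend on $W$ and $G$, while $C_W$ does not depend on $G$. Expand first around $\phi+d/A$ and then around $\phi$. This gives

$$\mathcal C=A\langle G'(\phi),w\rangle+\tfrac12\int G''(\phi)d^2+O(\sqrt A).$$

The variables $x_1\pm x_2$ are independent modulo $2\pi$. By (B.3) and (B.4), it follows that

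$$\mathcal C\ge\tfrac14\|d_2\|^2-C_W\delta A-O(\sqrt A),\qquad\mathcal C(t_1)\le C_W\delta A(t_1)+O\big(\sqrt{A(t_1)}\big). \tag{B.5}$$

*Step 3: the bound on $d$.* Transport does not change $\mathcal C$. Using $\dot A=R-2\nu A$ and $(\Delta+2)\omega=(\Delta+2)w$, we find

$$\dot{\mathcal C}+4\nu\mathcal C=RA\int\big[2G(\Omega)-2G(\phi)-G'(\Omega)v/A\big]+A\big\langle G'(\Omega),\nu(\Delta+2)w+\xi+\theta\big\rangle .$$

We bound three contributions to the right side.

- By Taylor's formula, the first term is $R\langle G'(\phi),w\rangle+O(RA^{-2}\|v\|_{L^3}^3)$. Here $\|v\|_{L^3}^3=O(A^{3/2}+\|\nabla w\|)$ and $RA^{-2}\le C$.
- We have $A\|G'(\Omega)-G'(\phi)\|_1=O(\|v\|_1)$. So the terms containing $(\Delta+2)w$ and $\xi$ are at most $\big(C\delta A+O(\sqrt A+\|\nabla w\|)\big)(1+\|\nabla w\|)$.
- Translation by $(\pi,\pi)$ fixes $\phi+d/A$ and reverses the sign of $\theta$. Hence $\langle G'(\phi+d/A),\theta\rangle=0$, and the term containing $\theta$ is $O(\sqrt R)$.

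Integrate from $t_1$, using (B.3) and $Rt\le CA(t)$. We obtain $\mathcal C\le C_W\delta A+O(\sqrt A)$. By (B.5), $\|d_2\|^2\le C_W\delta A+O(\sqrt A)$.

Gronwall's inequality for $d_1$ in (B.2) then gives $\|d\|\le C_W\sqrt{\delta A}+O(A^{1/4})$. Since $A\ge c\sqrt R$, this is at most $\epsilon\sqrt A/2$ for small $\delta$ and large $R$. ∎

*Choice of $\bar\theta$.* On $E_+$, define

$$I(t)=\sqrt R\int_0^te^{-\Lambda(t')\mathcal J}\,dt'.$$

Rescale time by $\sqrt R$. By dominated convergence,

$$I(t_*)\to\int_0^\infty e^{-s^2\mathcal J/2}\,ds=\sqrt{\pi/2}\,\mathcal J^{-1/2},$$

and the tails of the rescaled integrals are uniformly small. So there are $s_0\ge1$ and $C_0$ such that, for large $R$,

$$\|I(t)^{-1}\|\le C_0\qquad\text{for }s_0R^{-1/2}\le t\le t_*. \tag{B.6}$$

Set $C_1=C_0(|v_+(0)|+1)$ and let $Y$ be a large constant. For $|\theta|\le C_1\sqrt R$, let $\bar t(\theta)$ be the first time at which $|v_+|=Y$, or $t_*$ if there is none. By Lemma B.1, (B.1) and $(*)$, on $[0,\bar t]$ we have

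$$v_+(t)=e^{\Lambda(t)\mathcal J}\big[v_+(0)+R^{-1/2}I(t)\theta+\mathsf r(t,\theta)\big],$$

where $\mathsf r$ is continuous and tends to zero uniformly as $R\to\infty$.

If $Y>e^{\lambda_0s_0^2/2}(|v_+(0)|+s_0C_1+1)$, then $\bar t>s_0R^{-1/2}$. At an exit time we thus have $A\ge c\sqrt R$, and

$$\tfrac d{dt}|v_+|\ge\lambda_0AY-C_1\sqrt R-O(1+\sqrt A)>0$$

when $Y$, and then $R$, are large enough. Exits are transversal, so $\bar t$ is continuous in $\theta$.

The continuous map

$$\theta\mapsto-\sqrt R\,I(\bar t)^{-1}\big[v_+(0)+\mathsf r(\bar t,\theta)\big]$$

preserves the ball $|\theta|\le C_1\sqrt R$. Let $\bar\theta$ be a fixed point. Then $v_+(\bar t)=0$, which forces $\bar t=t_*$. Lemma B.1 gives the remaining bounds. ∎

## C Proof of Proposition 4.3

*The case $s=1$.* With $v=d+w$ from Proposition 4.2, the equation reads

$$\partial_t\chi=A\mathcal J\chi+\nu\Delta\chi-2B(v,\chi)+f+\theta.$$

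For a small fixed $\delta>0$, define

$$\mathcal Z=|\Pi_-\chi|^2+Q(\Pi_c\chi)+\delta^2\|\Pi_0\chi\|^2=\langle(I+\mathcal K)\chi,\chi\rangle .$$

Here $\mathcal K-2\Delta^{-1}$ is symmetric, of finite rank, and has smooth range. Also $(I+\mathcal K)\theta=0$ and $\mathcal Z+|\Pi_+\chi|^2\asymp\|\chi\|^2$.

Skew-symmetry and the identity $\Pi_0\mathcal J=\Pi_0\mathcal J\Pi_c$ give

$$\langle(I+\mathcal K)\chi,\mathcal J\chi\rangle\le C\delta^2\|\Pi_0\chi\|\,\|\Pi_c\chi\|\le C\delta\mathcal Z\le\tfrac\mu2\mathcal Z,$$

once $\delta$ is small. For the remaining bilinear terms, $\langle u[v]\cdot\nabla\chi,\chi\rangle=0$ and

$$|\langle u[v]\cdot\nabla\chi,\mathcal K\chi\rangle|+|\langle u[\chi]\cdot\nabla d,(I+\mathcal K)\chi\rangle|\le C\|v\|\,\|\chi\|^2,$$

$$|\langle u[\chi]\cdot\nabla w,(I+\mathcal K)\chi\rangle|\le C\|w\|\,\|u[\chi]\|_{L^\infty}\|\nabla\chi\|\le C\|\chi\|^{1/2}\|\nabla\chi\|^{3/2}.$$

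Put $S=\sup_t\varpi\|\chi\|$ and $\mathsf f=\|\varpi f\|_{\mathbb Y_1}$. Young's inequality yields

$$\tfrac d{dt}(\varpi^2\mathcal Z)+\mu A\varpi^2\mathcal Z+\nu\varpi^2\|\nabla\chi\|^2\le C(1+\sqrt A)S^2+C\varpi^2\|f\|_{-1}^2 .$$

By $(*)$,

$$\sup_t\varpi^2\mathcal Z\le CR^{-1/4}S^2+C\mathsf f^2,\qquad\int\varpi^2\|\nabla\chi\|^2\le C\sqrt R\,S^2+C\mathsf f^2 . \tag{C.1}$$

The component $\chi_+=\Pi_+\chi$ satisfies

$$\dot\chi_+=A\mathcal J\chi_++\theta+O\big((1+\sqrt A)\|\chi\|+\|f\|_{-1}\big).$$

In case 1, forward integration and $(*)$ give $\varpi|\chi_+|\le CR^{-1/4}S+C\mathsf f$.

In case 2, put $\mathsf b=\varpi(t_*)|\chi_+(t_*)|+R^{-1/4}S+\mathsf f$. Backward integration from $t_*$ gives $\varpi|\chi_+|\le C\mathsf b+CR^{-1/2}|\theta|$. The same formula at $t=0$, where $\chi_+=0$, gives $R^{-1/2}|I(t_*)\theta|\le C\mathsf b$. By (B.6), $R^{-1/2}|\theta|\le C\mathsf b$.

In both cases, combine these bounds with (C.1) and absorb the small multiples of $S$. This proves the case $s=1$.

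*Induction on $s$.* For $s=2,3,4$, write $\chi=\chi^0+\chi'$, where $\chi^0$ solves the heat equation with forcing $f$ and zero initial value. Since $\varpi$ is decreasing, $\|\varpi\chi^0\|_{\mathbb X_s}\le C\|\varpi f\|_{\mathbb Y_s}$. This also controls $\varpi(t_*)|\Pi_+\chi^0(t_*)|$.

The remainder solves $\mathcal L\chi'=-2B(\bar\omega,\chi^0)+\theta$. By (2.3),

$$\|\varpi B(\bar\omega,\chi^0)\|_{\mathbb Y_{s-1}}\le CR\|\varpi f\|_{\mathbb Y_s}.$$

The estimate for $s-1$ applies to $\chi'$ and completes the proof. ∎

## D Proofs of Propositions 4.4–4.6

### Proof of Proposition 4.4

Put

$$\chi_1=\mathcal Uf,\qquad\chi_2=-\mathcal UB(\chi_1,\chi_1),\qquad\mathsf r=2B(\chi_1,\chi_2)+B(\chi_2,\chi_2).$$

We have $\|f\|_{-2}\le CN^{-a-2+1/8}$. By (4.2), (2.2) and $a>1$,

$$\|\chi_1+\chi_2\|_{\mathbb X_2}\le N^{-2},\qquad\|\mathsf r\|_{\mathbb Y_2}\le N^{-3a-6+3/8+o(1)}\le N^{-1/4}r_N .$$

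Write the solution with forcing $\bar g+f+\Theta(f)+\tau$ as $\bar\omega+\chi_1+\chi_2+\chi$. The first three terms have no $\Pi_+$ component at $t_*$, and

$$\mathcal L\chi=\tau-\mathsf r-2B(\chi_1+\chi_2,\chi)-B(\chi,\chi),\qquad\chi(0)=0.$$

Fix $\mu>\lambda_0$ by $e^{\mu\Lambda(t_*)}=N^{\gamma+1/4+1/100}$; this $\mu$ does not depend on $N$. Let $x(t)$ be the $\mathbb X_2$ norm of $\varpi\chi/\varpi(t_*)$ on $[0,t]$. The weight is at least one, and $x$ is continuous with $x(0)=0$.

Apply Proposition 4.3(1), with the right side cut off after time $t$. This gives

$$x\le R^C\big(N^{-1/8+1/100}+N^{-2}x+x^2\big).$$

By continuity, $x(t_*)\le N^{-1/8+1/100+o(1)}$. Now subtract the linear response to $\tau$ and apply the same estimate:

$$|\Pi_+\chi(t_*)-\mathbf G\tau|\le R^C\big(N^{-3/8+1/100}+N^{-2}x(t_*)+x(t_*)^2\big)\le N^{-1/5}.\qquad∎$$

### Proof of Proposition 4.5

We have $\Theta(f)=\Theta(f_\alpha)+\Theta(f_\beta)-2\mathcal TB(\mathcal Uf_\alpha,\mathcal Uf_\beta)$. Put $\hat\zeta=\zeta/|\zeta|$. We first show that the matrix of the bilinear form

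$$(\alpha,\beta)\mapsto2\hat\zeta\cdot\mathcal TB(\mathcal Uf_\alpha,\mathcal Uf_\beta) \tag{D.1}$$

has a $D\times D$ submatrix whose singular values are all at least $cN^{-\gamma}$.

*Step 1: high modes respond diffusively.* Let $e$ be one of the selected basis functions. Put $\bar e=(-\nu\Delta)^{-1}e$ and $\chi^0=(1-e^{\nu t\Delta})\bar e$. Since $\Pi_+\chi^0=0$,

$$\mathcal Ue=\chi^0-2\,\mathcal UB(\bar\omega,\chi^0).$$

Use (2.3) and (4.2) with $s=2,3$, together with $\|\chi^0-\bar e\|_{L^2H^{-1}}\le CN^{-4}$. This gives

$$\|\mathcal Ue\|_{L^\infty H^{-1}}\le N^{-3+o(1)},\qquad\|\mathcal Ue-\bar e\|_{L^2H^{-1}}\le N^{-4+o(1)} .$$

By (2.4) and (4.2) with $s=4$, any two selected modes satisfy

$$\mathcal TB(\mathcal Ue,\mathcal Ue')=\mathcal TB(\bar e,\bar e')+O(N^{-7+o(1)}). \tag{D.2}$$

*Step 2: the interaction of two modes.* Let $e=\sqrt2\cos(p\cdot x)$ and $e'=\sqrt2\cos(p'\cdot x-\varphi)$. A direct calculation gives

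$$2B(e,e')=\mathsf c(p,p')\big[\cos((p'-p)\cdot x-\varphi)-\cos((p'+p)\cdot x-\varphi)\big],$$

$$\mathsf c(p,p')=(p_1p_2'-p_2p_1')\big(|p'|^{-2}-|p|^{-2}\big).$$

For the selected frequencies, $|\mathsf c(p,p')|\le CN^{-2}|p'-p|^2$.

If $p=p^j$ and $p'=p^j+q$ with $q\in\mathcal Q$, then $|p_1p_2'-p_2p_1'|\ge N-D^3$ and $|p'|^2-|p|^2\ge N$. In this case $|\mathsf c(p,p')|\ge cN^{-2}$.

*Step 3: a diagonally dominant submatrix.* By (4.2), every nonzero frequency $q$ satisfies

$$|\mathcal T\cos(q\cdot x-\varphi)|\le N^{o(1)}|q|^{-4}. \tag{D.3}$$

Regard $\hat\zeta\in E_+$ as a forcing, so that $\hat\zeta\cdot\mathcal T\hat\zeta=-1$, and expand it in its Fourier series. The coefficients decay exponentially. By (D.3), the frequencies outside $\pm\mathcal Q$ contribute $o(1)$. Hence some $q\in\mathcal Q$ and $\varphi\in\{0,\pi/2\}$ satisfy

$$|\hat\zeta\cdot\mathcal T\cos(q\cdot x-\varphi)|\ge c .$$

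In (D.1), keep the rows of the modes $\cos(p^i\cdot x)$ and the columns of the modes $\cos((p^j+q)\cdot x-\varphi)$. The two standard deviations and the two inverse Laplacians contribute a factor comparable to $N^{-2a-4}$. By Step 2, (D.2) and (D.3), the diagonal entries have modulus at least $cN^{-\gamma}$.

For $i\ne j$, the difference frequency has length at least $D$. The corresponding entry is therefore at most $N^{-\gamma+o(1)}(D^{-2}+N^{-1})$. The off-diagonal part thus has norm at most $N^{-\gamma+o(1)}/D$. This proves the claim about singular values.

*Step 4: Plancherel's theorem.* Let $\alpha',\beta'$ be independent standard Gaussian vectors in $\mathbb R^D$, and let $\mathsf H$ be an invertible real matrix. The Gaussian density is at most $(2\pi)^{-D/2}$, so Plancherel's theorem gives

$$\big|\mathbb E[e^{i\alpha'\cdot\mathsf H\beta'}U(\alpha')V(\beta')]\big|\le|\det\mathsf H|^{-1/2}(\mathbb E|U|^2)^{1/2}(\mathbb E|V|^2)^{1/2}.$$

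Condition on all variables outside the chosen submatrix. The phase $\zeta\cdot\Theta(f)$ becomes $\alpha'\cdot\mathsf H\beta'$ plus a function of $\alpha'$ and a function of $\beta'$. These two functions can be absorbed into $U$ and $V$.

All singular values of $\mathsf H$ are at least $cN^{1/16}\ge e^2$, so $|\det\mathsf H|^{-1/2}\le e^{-D}$. Averaging over the conditioned variables with the Cauchy–Schwarz inequality finishes the proof. ∎

### Proof of Proposition 4.6

Put $\mathsf b=1+\|g\|_{L^\infty}$ and linearize (1.1) at its solution $\omega$. Let $\chi$ be the response to a forcing $f\in\mathbb Y_1$, and put $u'=u[\chi]$.

By (2.1), $\|\nabla u[\omega]\|_{L^q}\le C_q\mathsf b$ for $2\le q<\infty$. The Gagliardo–Nirenberg inequality gives

$$\int|\nabla u[\omega]|\,|u'|^2\le C_q\mathsf b\,\|u'\|^{2-2/q}\|\nabla u'\|^{2/q}.$$

The energy and enstrophy estimates for the linearized equation therefore read

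$$\tfrac d{dt}\|u'\|^2\le C_q\mathsf b^{q/(q-1)}\|u'\|^2+C\|f\|_{-1}^2,$$

$$\tfrac d{dt}\|\chi\|^2+\nu\|\nabla\chi\|^2\le C\mathsf b^2\|u'\|^2+C\|f\|_{-1}^2 .$$

So the linear solution map from $\mathbb Y_1$ to $\mathbb X_1$ has norm at most $\Gamma=\exp(C_q\mathsf b^{q/(q-1)})$.

By (2.2) and the contraction principle, $f\mapsto h^\dagger(g+f)-h^\dagger(g)$ extends holomorphically to the complex ball $\|f\|<c\Gamma^{-2}$, and is bounded by one there. Cauchy's estimate gives $\|(h^\dagger)^{(j)}(g)\|\le(Cj\Gamma^2)^j$.

For $q>2$, Young's inequality and Fernique's theorem yield $\mathbb E\,\Gamma^{4j}\le\exp(C_qj^{2(q-1)/(q-2)})$. Taking $q$ large proves the proposition. ∎
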